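# Execution-time opacity universality is undecidable in one-clock parametric timed automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A timed system is execution-time opaque when its running time does not reveal whether a private location was visited. For one-clock parametric timed automata over dense time, André, Arcile and Lefaucheux studied whether *some* parameter valuation gives opacity, and left the synthesis problem for existential opacity open. We ask whether opacity holds for *all* valuations. This is undecidable with three parameters for full opacity, and with four for existential opacity, over integer as well as rational valuations. Hence the existentially opaque valuations cannot be synthesized in any formalism with a decidable universality test. The proof stores a whole solution of a Diophantine equation in one execution time. With two integer parameters, in contrast, emptiness is decidable for Boolean combinations of sets of existentially opaque valuations. Finally, for any number of parameters, the existence of an existentially opaque valuation is NP-complete. The previous upper bound was 3NEXPTIME.

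## 1 Introduction

The time a program takes to answer can disclose a secret. *Execution-time opacity* (ET-opacity) [ALMS22] models this threat in timed automata. The attacker sees only the duration of a run, and tries to learn whether the run visited a private location. A system is *∃-ET-opaque* if some duration is shared by a private and a public run. It is *fully ET-opaque* if private and public runs have the same set of durations.

Parametric timed automata (PTAs) [AHV93] allow unknown timing constants. For one clock and integer parameters, André, Arcile and Lefaucheux [AAL24] obtained two contrasting results. The existence of a fully ET-opaque valuation is undecidable with sufficiently many parameters, although decidable with one. The existence of an ∃-ET-opaque valuation is in 3NEXPTIME for any number of parameters. Their Table 1 asks whether the latter result extends to synthesis.

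A designer who does not control the parameters needs opacity for every valuation. We show that this *universality* question is undecidable with very few parameters, which limits what any synthesis procedure can deliver.

### 1.1 Contributions

All our results concern PTAs with a single clock, over dense time.

1. **Universality is undecidable** with three parameters for full ET-opacity, and with four for ∃-ET-opacity (Theorem 1). This holds for integer and for rational parameters. Thus ∃-ET-opacity synthesis is impossible in any formalism with decidable universality (Corollary 1).
2. **With two integer parameters, universality of ∃-ET-opacity is decidable.** So is emptiness of any Boolean combination of sets of ∃-ET-opaque valuations (Theorem 2).
3. **The existence of an ∃-ET-opaque valuation is NP-complete**, for arbitrarily many integer or rational parameters (Theorem 3).

For integer parameters, this leaves one open value of the parameter count in each universality problem (Table 1).

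The difficulty in the first result is the number of parameters. A reduction from Hilbert's tenth problem that spends one parameter per unknown would start from nine unknowns [Jon82], and would need more for intermediate products. We instead store all unknowns in the residues of three integers $k$, $q$ and $kq$. The integer $q$ is set by the parameters and $kq$ is the execution time. The integer $k$ appears only as a number of loop iterations, and we show that two loops can nevertheless test its residues.

### 1.2 Related works

Without parameters, full ET-opacity is decidable [ALLMS23] and coNEXPTIME-complete [DL26]. Universality of reachability is undecidable for general PTAs [ALR16], while reachability synthesis is effective with one clock [ALM20]. With two clocks and two parameters, discrete-time reachability was recently shown undecidable [TC26]. Ruling out synthesis by ruling out a decidable test on its output is an idea of [JLR15].

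The closest undecidability result is that of [AAL24], based on [Lef23]. It concerns one valuation that satisfies a condition at *every* execution time. A counterexample to universality consists of one valuation and *one* execution time, so that reduction does not apply.

The algorithm of [AAL24] for ∃-ET-opacity uses existential Presburger arithmetic with divisibility. This theory is decidable [Lip78] but NEXPTIME-complete [BCP26], and one quantifier alternation makes it undecidable (see [PR22]). Our NP bound reduces the problem to a single bilinear equation with linear constraints. Such systems are decidable by [GS04]. Related NP bounds are known for multiplication by a single parameter [MS25] and for gcds compared with constants [DHMP24].

We borrow several classical tools:

- Gödel's coding of sequences by residues [Göd31];
- Robinson's definition of addition from multiplication and successor [Rob49];
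- geometric encodings of arithmetic in the style of von Staudt;
- one-clock regions [LMS04];
- the base-$t$ method of [CLS12, BGW17].

Section 2 fixes notation. Section 3 builds the encoding, and Section 4 treats universality. Section 5 gives the complexity of emptiness, and Section 6 concludes. Proofs that are omitted or only sketched in the text are given in full in Appendix B.

## 2 Preliminaries

A *term* is an affine expression with integer coefficients, written in binary. A *valuation* $v$ maps the parameters to $\mathbb N$. A *rational valuation* maps them to $\mathbb Q_{\ge0}$. Sums of sets of numbers are taken elementwise.

### 2.1 Parametric timed automata

A *one-clock PTA* $\mathcal A$ has finitely many locations, including distinct initial, private and final locations $\ell_0$, $\ell_{priv}$ and $\ell_f$. Locations carry invariants. Edges carry guards and may reset the clock $x$. Guards and invariants are conjunctions of constraints $x\bowtie\tau$, where $\tau$ is a term in the parameters and ${\bowtie}\in\{<,\le,=,\ge,>\}$. With $M$ parameters, these are the $(1,0,M)$-PTAs of [AAL24].

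Given $v$, a run starts in $\ell_0$ with $x=0$ and alternates real delays and edges, respecting guards and invariants. We stop runs when they first reach $\ell_f$, and write $D(\mathcal A,v)$ for the set of their durations. Such a run is *private* if it visits $\ell_{priv}$, and *public* otherwise. The corresponding sets of durations are $D^{priv}(v)$ and $D^{pub}(v)$.

By recording the visit to $\ell_{priv}$ in the locations, or by forbidding it, one obtains PTAs $\mathcal A^{priv}$ and $\mathcal A^{pub}$ of linear size with these two duration sets [AAL24, Section 3.2].

**Definition 1 (Simple PTA).** A one-clock PTA is *simple* if it has no invariants, every edge resets the clock, and every guard is one of
$$\mathit{true},\quad x=0,\quad x=1,\quad x\le1,\quad 0<x<1,\quad x=p,\quad x\le p,$$
where $p$ is a parameter.

### 2.2 Execution-time opacity problems

A valuation $v$ is *∃-ET-opaque* if $D^{priv}(v)\cap D^{pub}(v)\ne\emptyset$. It is *fully ET-opaque* if $D^{priv}(v)=D^{pub}(v)$. We write $\exists\mathrm{OS}(\mathcal A)$ for the set of ∃-ET-opaque valuations.

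> **∃-ET-opacity emptiness problem (∃OE)**
> Input: A PTA $\mathcal A$.
> Problem: Is $\exists\mathrm{OS}(\mathcal A)$ empty?

> **∃-ET-opacity universality problem (∃OU)**
> Input: A PTA $\mathcal A$.
> Problem: Is every valuation ∃-ET-opaque?

> **Full ET-opacity universality problem (FOU)**
> Input: A PTA $\mathcal A$.
> Problem: Is every valuation fully ET-opaque?

## 3 Encoding a Diophantine equation in one execution time

We construct a PTA that misses a duration, for some valuation, exactly when a given Diophantine equation is solvable. We proceed in three steps:

1. we turn the equation into constraints on points of the plane;
2. we turn these constraints into tests on residues;
3. we build, for each test, a branch that produces the durations failing it.

### 3.1 Plane systems

For $P=(y_P,z_P)\in\mathbb Z^2$ and $\lambda\in\{0,1,2\}$, let $f_\lambda(P)=z_P-\lambda y_P$.

**Definition 2 (Plane system).** A *plane system* has unknown points $P_1,\dots,P_N\in\mathbb Z^2$ and constraints of three kinds, where $s\neq t$:

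- $f_\lambda(P_s)=\gamma$, with $\gamma\in\{0,\dots,12\}$;
- $f_\lambda(P_s)=f_\lambda(P_t)$;
- $\mathrm{slope}(P_s,P_t)$, meaning that both points lie on a line $z=ry$ for some integer $r\ge1$.

A solution is *proper* if no point has first coordinate $0$.

**Proposition 1.** *From a Diophantine equation over the positive integers, one can compute a plane system with the following properties. If the equation is solvable, the system has a proper solution. If the system has any solution, the equation is solvable.*

### 3.2 Window tests

Fix a plane system with $N$ points. Define the following terms in two variables $B$ and $C$:
$$m_i=1+iB,\qquad n_i=B+iC,\qquad \mu_{i,j}=1+(i+j)B+ijC,\qquad \Omega=\mu_{2N+1,2N+1}.$$
They satisfy
$$\mu_{i,j}=m_i+jn_i=m_j+in_j.\tag{1}$$

The intended value of $C$ is $B^2$, for which $\mu_{i,j}=m_im_j$. The point $P_s$ will be the residue of the pair $(q,d)$ modulo $m_{2s}m_{2s+1}$, where $d=kq$.

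A *window test* is a condition $W\in m\mathbb Z+[l,u]$. The tests of the plane system are the following.

| Test | For each | $W$ | $m$ | $[l,u]$ |
|---|---|---|---|---|
| T0 | $2\le i\le 2N+1$ | $0$ | $m_i$ | $[-n_i,-n_i]$ |
| T1 | $s$ and $\lambda$ | $d-\lambda q$ | $\mu_{2s,2s+1}$ | $[-B,B]$ |
| T2 | constraint $f_\lambda(P_s)=\gamma$ | $d-\lambda q$ | $m_{2s}$ | $[\gamma,\gamma]$ |
| T3 | constraint $f_\lambda(P_s)=f_\lambda(P_t)$ | $d-\lambda q$ | $\mu_{2s,2t}$ | $[-B,B]$ |
| T4 | constraint $\mathrm{slope}(P_s,P_t)$ | $k$ | each of $\mu_{2s,2s+1}$, $\mu_{2t,2t+1}$, $\mu_{2s,2t}$ | $[1,B]$ |

The principle is that a small residue modulo $m_im_j$ forces the residues modulo $m_i$ and $m_j$ to be equal.

**Proposition 2.**

1. *If integers $B\ge12$, $C\ge0$, $k$, $q$ and $d=kq$ pass all tests, the plane system has a solution.*
2. *If the plane system has a proper solution, there are integers $B\ge12$, $C\ge0$ and $k>\Omega$ such that all tests are passed for arbitrarily large integers $q$, with $d=kq$.*

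### 3.3 The automaton

We use three parameters $p_1,p_2,p_3$ and set
$$B=p_1+12,\qquad C=p_2,\qquad q=p_3+2\Omega.$$
In every test we have $u-l<m\le\Omega$ and $|l|,|u|\le\Omega$. A test therefore fails exactly when $W\in m\mathbb Z+J$, where $J$ is the open interval $(u,l+m)$.

Let $S(v)$ be the union of the following sets:

- **(S1)** $\tau+\mathbb N+(0,1)$, for $\tau\in\{0,B,C,q\}$;
- **(S2)** $q\mathbb N+(0,q)$;
- **(S3)** $(q-1)\mathbb N+[0,\Omega]$;
- **(S4)** $\lambda q+m\mathbb N+J$, for each test with $W=d-\lambda q$;
- **(S5)** $(q-\varepsilon)+(q-\varepsilon)\mathbb N+(q-\varepsilon+m)\mathbb N+J$, for each test with $W=\varepsilon k$, where $\varepsilon\in\{0,1\}$.

The sets (S5) read the quotient $k$. When $q$ is large, their two periods are almost equal, so the total $kq$ determines the number of summands. The remaining time $\varepsilon k$ must then be made of copies of $m$ and an element of $J$.

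**Example 1.** Let $q=101$, $k=7$, $m=3$ and $\varepsilon=1$. The periods are $100$ and $103$, and every sum close to $d=707$ has seven summands. The identity $707=5\cdot100+2\cdot103+1$ expresses that $k=2\cdot3+1$.

**Proposition 3.** *One can compute a simple PTA $\mathcal B$ with three parameters such that $D(\mathcal B,v)=S(v)$ for every rational valuation $v$. Moreover:*

1. *if $S(v)\ne\mathbb R_{\ge0}$ for some rational valuation $v$, the plane system has a solution;*
2. *if the plane system has a proper solution, then $\mathbb N\not\subseteq S(v)$ for some integer valuation $v$.*

## 4 Undecidability and decidability of FOU and ∃OU for one-clock PTAs

### 4.1 Undecidability with three and four parameters

**Theorem 1.** *FOU is undecidable for simple PTAs with three parameters, and ∃OU is undecidable for simple PTAs with four parameters. Both problems are $\Pi^0_1$-complete, over integer valuations as well as over rational valuations.*

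*Proof.* Given a Diophantine equation, build $\mathcal B$ by Propositions 1 and 3. Add a private location, entered from $\ell_0$ with guard $x=0$, and one edge from it to $\ell_f$. Both new edges reset the clock. Then $D^{pub}(v)=S(v)$.

For FOU, give the last edge the guard $\mathit{true}$. A valuation $v$ is then fully ET-opaque iff $S(v)=\mathbb R_{\ge0}$.

For ∃OU, give it the guard $x=p_4$, with a fourth parameter $p_4$. A valuation $v$ is then ∃-ET-opaque iff $v(p_4)\in S(v)$.

In both cases, an unsolvable equation makes every rational valuation opaque, and a solvable one makes some integer valuation non-opaque. Hardness follows from Fact 1 in Appendix A. Opacity is decidable for a fixed valuation [ALLMS23], which gives membership in $\Pi^0_1$. ∎

**Corollary 1.** *No algorithm computes, for every one-clock PTA $\mathcal A$ with four parameters, a representation of $\exists\mathrm{OS}(\mathcal A)$ in a formalism with decidable universality. This excludes every formalism with effective complementation and decidable emptiness.*

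Some condition on the formalism is necessary, since the PTA itself represents the set. The corollary shows that no exact representation supports both set difference and an emptiness test, as unions of polyhedra do.

**Remark 1.** The proof for FOU also applies to *weak* ET-opacity, defined by $D^{priv}(v)\subseteq D^{pub}(v)$, because $D^{priv}(v)=\mathbb R_{\ge0}$ in the reduction.

### 4.2 Decidability with fewer parameters

We first give a normal form for $\exists\mathrm{OS}(\mathcal A)$. As in [AAL24], we cut runs at clock resets. We avoid regular expressions, so that each piece of the normal form has polynomial size.

**Definition 3 (Clause).** A *clause* is a condition on integer valuations of the form
$$\Phi\ \wedge\ [l,u]\cap G\ne\emptyset,$$
where $\Phi$ is a conjunction of linear inequalities and $l,u$ are terms. The set $G$ is given by terms in one of two ways.

- In a *monoid clause*, $G$ is the additive monoid generated by the integers of $[a_1,b_1]\cup\dots\cup[a_n,b_n]$. Here $n\ge0$, and $\Phi$ implies $0\le a_i\le b_i$.
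- In a *group clause*, $G=a_1\mathbb Z+\dots+a_n\mathbb Z$. Here $n\ge1$, and $\Phi$ implies $a_i\ge1$.

Taking $n=0$ and $l=u=0$ shows that $\Phi$ alone is a clause.

**Proposition 4.** *There is a nondeterministic polynomial-time algorithm that outputs clauses from a one-clock PTA $\mathcal A$, such that $\exists\mathrm{OS}(\mathcal A)$ is defined by the disjunction of all its outputs.*

**Theorem 2.** *Given one-clock PTAs $\mathcal A_1,\dots,\mathcal A_r$ over the same two integer parameters, emptiness of any given Boolean combination of the sets $\exists\mathrm{OS}(\mathcal A_i)$ is decidable.*

*Sketch of proof.* After a change of coordinates, the parameters satisfy $s\le t$. In a monoid clause, a generator that involves $t$ is needed only boundedly often, so the clause uses multiplication by $s$ alone. A group clause either reduces to monoid clauses, or depends only on residues of size $O(s)$. The possible tuples of such residues form a Presburger set. What remains is an existential sentence with divisibility. ∎

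**Corollary 2.** *For one-clock PTAs with integer parameters, ∃OU is decidable with two parameters, and FOU is decidable with one.*

The second statement also follows from the one-parameter synthesis result of [AAL24].

## 5 Complexity of ∃OE for one-clock PTAs

A clause amounts to a single bilinear equation, and such equations have small solutions.

**Lemma 1.** *Let $a_1,\dots,a_n,c$ be terms in $t=(t_1,\dots,t_s)$, where all coefficients of the $a_i$ are nonnegative. Let $\mathbb K$ be $\mathbb N$ or $\mathbb Z$. If*
$$\sum_{i=1}^n k_i\,a_i(t)=c(t)\tag{2}$$
*has a solution in $t\in\mathbb N^s$ and $k\in\mathbb K^n$, then it has one whose bit size is polynomial in that of the equation.*

**Theorem 3.** *For one-clock PTAs with arbitrarily many parameters, the existence of an ∃-ET-opaque valuation is NP-complete. Equivalently, ∃OE is coNP-complete. This holds for integer and for rational valuations, and hardness needs no parameter.*

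*Sketch of proof.* Guess a clause. Parametrizing the integer points of its linear part turns it into an equation (2), and Lemma 1 provides a short certificate. Hardness comes from Subset Sum. ∎

**Remark 2 (Size of witnesses).** If an ∃-ET-opaque valuation exists, the proof gives one of polynomial bit size. By Theorem 1, no computable function bounds the size of the smallest valuation that is *not* ∃-ET-opaque, even with four parameters.

## 6 Conclusion and perspectives

**Table 1.** One-clock PTAs with integer parameters over dense time.

| Parameters | ∃OE | ∃OU | FOU |
|---|---|---|---|
| 1 | coNP-complete | decidable | decidable |
| 2 | coNP-complete | decidable | open |
| 3 | coNP-complete | open | undecidable |
| 4 or more | coNP-complete | undecidable | undecidable |

The 3NEXPTIME bound of [AAL24] for finding an ∃-ET-opaque valuation improves to NP, which is tight. Their decidability result cannot be extended to universality, or to synthesis in a formalism with decidable universality.

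We have not settled the two open cells of Table 1. Our encoding uses two parameters for composite moduli and a third for multiplication, and we do not know how to merge these roles. We also do not know whether Theorem 2 holds for rational parameters.

## A Recalling results on arithmetic

**Fact 1** [Mat93]. Solvability of polynomial equations with integer coefficients over the positive integers is $\Sigma^0_1$-complete.

**Fact 2** [Sch86, Chapters 16–17]. The solutions in $\mathbb N^r$ of a system of linear inequalities with integer coefficients form a computable finite union of sets $w_0+\mathbb Nw_1+\dots+\mathbb Nw_r$. The vectors $w_j\in\mathbb N^r$ may be zero, and have bit size polynomial in that of the system.

**Fact 3** [MS25, Theorem 2]. Let $\mathrm{PrA}[s]$ be Presburger arithmetic extended with multiplication by one free variable $s$. It has effective quantifier elimination once the functions $y\mapsto\lfloor y/|f(s)|\rfloor$, for $f\in\mathbb Z[s]$, are added. Each such function is used only where $f(s)\ne0$.

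**Fact 4** [Lip78]. The existential theory of $(\mathbb Z;0,1,+,\le,\mid)$ is decidable.

## B Proof of results

### B.1 Proof of Proposition 1

For positive integers, Robinson's identity states that
$$w=w'+w''\iff(w'w+1)(w''w+1)=w^2(w'w''+1)+1.$$
Write the equation with positive coefficients on both sides, and name all intermediate values. By the identity, we obtain an equisolvable system over the positive integers whose equations have the forms
$$w_i=1,\qquad w_i=w_j+1,\qquad w_i=w_jw_h.$$

**Equality of coordinates.** The condition $z_P=z_Q$ is the constraint $f_0(P)=f_0(Q)$. To impose $y_P=y_Q$, add fresh points $R,R'$ with
$$f_0(R)=f_0(P),\quad f_2(R)=f_2(Q),\quad f_0(R')=f_0(Q),\quad f_2(R')=f_2(P),\quad f_1(R)=f_1(R').$$
Since $2f_1=f_0+f_2$, these imply $f_0(P)+f_2(Q)=f_0(Q)+f_2(P)$, that is, $y_P=y_Q$.

Conversely, for $P=(y,z)$ and $Q=(y,z')$, the five constraints are satisfied by
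$$R=\Big(y+\frac{z-z'}2,\ z\Big),\qquad R'=\Big(y-\frac{z-z'}2,\ z'\Big).$$
These are integer points with nonzero first coordinates provided that
$$z-z'\text{ is even}\quad\text{and}\quad|z-z'|\ne2|y|.\tag{3}$$

**Variables.** Fix points $E=(2,6)$ and $E'=(8,12)$ by prescribing their values of $f_0$ and $f_1$. For each variable $w_i$, add points $U_i,V_i,V_i'$ with
$$\mathrm{slope}(U_i,E),\qquad\mathrm{slope}(V_i,V'_i),\qquad y_{V_i}=y_E,\qquad z_{V_i}=z_{U_i}.$$
The common second coordinate of $U_i$ and $V_i$ equals $3y_{U_i}$, and it is positive and even. Hence
$$U_i=(2w_i,6w_i),\qquad V_i=(2,6w_i)$$
for some positive integer $w_i$. Every positive integer is possible, with $V_i'=V_i$.

**Equations.**

- For $w_i=1$, impose $f_0(U_i)=6$.
- For $w_i=w_j+1$, add a point $A$ with $y_A=y_{E'}$ and $f_1(A)=f_1(V_j)$. Then $A=(8,6w_j+6)$. Impose $z_A=z_{U_i}$.
- For $w_i=w_jw_h$, add a point $A$ with $\mathrm{slope}(A,V_j)$ and $y_A=y_{U_h}$. Then $A=(2w_h,6w_jw_h)$. Impose $z_A=z_{U_i}$.

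Every solution of the plane system thus solves the equations.

For the converse, take the points displayed above. It remains to check (3) for the three kinds of equalities between first coordinates. In the first two, $y\in\{2,8\}$ and $6$ divides $z-z'$. In the third, $y=2w_h$ and $6w_h$ divides $z-z'$. So (3) holds in every case, and the solution is proper. ∎

### B.2 Proof of Proposition 2

Put $M_s=m_{2s}m_{2s+1}$. Note that $m_{2s}>2B$ and $M_s>6B^2$.

**Part 1.** By T0, $m_i$ divides $n_i$. By (1), both $m_i$ and $m_j$ divide $\mu_{i,j}$. Consecutive moduli are coprime, because $(i+1)m_i-im_{i+1}=1$. Hence $M_s$ divides $\mu_{2s,2s+1}$.

By T1, there are integers $r_{s,\lambda}\in[-B,B]$ with $d-\lambda q\equiv r_{s,\lambda}\pmod{M_s}$. Define
$$P_s=(y_s,z_s)=(r_{s,0}-r_{s,1},\ r_{s,0}).$$
Then $y_s\equiv q$ and $z_s\equiv d$ modulo $M_s$. We have $f_\lambda(P_s)=r_{s,\lambda}$ for $\lambda=0,1$ by definition. The same holds for $\lambda=2$, since the two sides are congruent modulo $M_s$ and differ by at most $4B$.

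Two integers of $[-B,B]$ that are congruent modulo $m_{2s}$ are equal. Therefore T2 gives $r_{s,\lambda}=\gamma$. Likewise, T3 provides an integer of $[-B,B]$ equal to both $r_{s,\lambda}$ and $r_{t,\lambda}$. So the constraints of the first two kinds hold.

Consider a constraint $\mathrm{slope}(P_s,P_t)$. The three tests T4 provide three integers of $[1,B]$. The third is congruent to the first modulo $m_{2s}$, and to the second modulo $m_{2t}$. So all three are equal to one integer $r$, and $k\equiv r$ modulo both $M_s$ and $M_t$. Now
$$z_s\equiv d=kq\equiv ry_s\pmod{M_s},\qquad |z_s-ry_s|\le B+2B^2<M_s.$$
Hence $z_s=ry_s$. In the same way, $z_t=ry_t$.

**Part 2.** Let $P_s=(y_s,z_s)$ be a proper solution. Choose $B\ge12$ divisible by $(2N+1)!$ and by every $y_s$. Choose it at least as large as every $|f_\lambda(P_s)|$ and every slope used by the solution. Let $C=B^2$, so that $n_i=Bm_i$ and $\mu_{i,j}=m_im_j$.

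A prime dividing two distinct moduli $m_i,m_j$ would divide $(j-i)B$, hence $B$, which is impossible. So the moduli are pairwise coprime. They are also coprime to every $y_s$.

By the Chinese remainder theorem, we can choose $k>\Omega$, and then arbitrarily large $q$, with
$$ky_s\equiv z_s,\qquad q\equiv y_s\pmod{M_s}\qquad\text{for all }s.$$
Then $d-\lambda q\equiv f_\lambda(P_s)\pmod{M_s}$. Moreover, $k\equiv r\pmod{M_s}$ whenever $z_s=ry_s$. Since the moduli are pairwise coprime, these congruences give T1–T4. Test T0 holds because $n_i=Bm_i$. ∎

### B.3 Proof of Proposition 3

**Construction.** Each of the sets (S1)–(S5) is the sum of at most two sets $a\mathbb N$ and one interval $\tau+(0,w)$ or $\tau+[0,w]$. As terms in $p_1,p_2,p_3$, each of $a-1$, $\tau$ and $w-1$ has nonnegative coefficients. Indeed, $\Omega-n_i$ has nonnegative coefficients, and the width of $J$ is $m_i$, $\mu_{i,j}-2B$ or $\mu_{i,j}-B+1$.

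All edges reset the clock. A chain of edges with guards $x=1$ and $x=p_i$ then produces a delay equal to any term with nonnegative coefficients. The guards $x\le1$ and $x\le p_i$ similarly produce $[0,w]$. Finally, $(0,w)=(0,1)+[0,w-1]$.

For each set, create a location entered from $\ell_0$ with guard $x=0$. Attach to it one cycle for each period $a$, and one chain to $\ell_f$ for the interval. The resulting PTA is simple, and its duration set is $S(v)$.

**Part 1.** Let $d\ge0$ lie outside $S(v)$. By (S2), $d=kq$ for some $k\in\mathbb N$. Since $d=k(q-1)+k$, (S3) gives $k>\Omega$. In particular $d\ge q\ge\max(B,C)$. By (S1), the numbers $d$, $d-B$, $d-C$ and $d-q$ are integers, and hence so are $B$, $C$ and $q$.

Suppose that a test fails, and write $W=hm+r$ with $h\in\mathbb Z$ and $u<r<l+m$. In every test $W\ge l$, because $d-2q\ge\Omega$, $k>\Omega$ and $0\ge-n_i$. Thus $hm>-m$, so $h\ge0$.

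If $W=d-\lambda q$, then $d$ lies in (S4), a contradiction.

If $W=\varepsilon k$, then $W-u$ is $k-B$ or $n_i$. In both cases $hm<W-u\le k$, so $h\le k-1$. Therefore
$$d=(q-\varepsilon)+(k-1-h)(q-\varepsilon)+h(q-\varepsilon+m)+r$$
lies in (S5), again a contradiction.

So all tests are passed, and Proposition 2 gives a solution.

**Part 2.** Take $B,C,k,q$ from Proposition 2, with $q-1>(k+2)\Omega$. They define an integer valuation $v$. We show that $d=kq$ lies outside $S(v)$.

The number $d$ avoids (S1) by integrality, and (S2) because $q$ divides it. Its remainder modulo $q-1$ is $k>\Omega$, so it avoids (S3). It avoids (S4) because the tests are passed.

Suppose that $d$ lies in a set (S5). Then $d=k'(q-\varepsilon)+hm+r$, with integers $0\le h<k'$ and $r\in J\subseteq[-\Omega,2\Omega]$. This gives
$$(k-k')(q-\varepsilon)=hm+r-\varepsilon k.$$
If $k'>k$, the left side is at most $-(q-1)$ and the right side is at least $-\Omega-k$. If $k'<k$, the left side is at least $q-1$ and the right side is at most $(k+2)\Omega$. Both cases contradict the choice of $q$. Hence $k'=k$ and $\varepsilon k\in m\mathbb Z+J$. This says that the test fails, a contradiction. ∎

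### B.4 Proof of Proposition 4

**From runs to walks.** Guess a total preorder on $0$ and the terms of $\mathcal A$, and let $\Phi$ express it. Let $0=\tau_0<\dots<\tau_r$ represent its nonnegative classes, and put $\tau_{r+1}=\infty$. The *regions* are the points $\{\tau_i\}$ and the intervals $(\tau_i,\tau_{i+1})$, for $i\le r$. The preorder determines the truth of every guard and invariant on every region.

For each of $\mathcal A^{priv}$ and $\mathcal A^{pub}$, call *segment* a piece of run that starts with $x=0$ and stops at the first edge that resets $x$ or enters $\ell_f$. Draw an arc from $\ell\ne\ell_f$ to $\ell'$, labeled by a region $\rho$, if some segment from $\ell$ to $\ell'$ fires its last edge with $x\in\rho$. The arcs are computable in polynomial time, by reachability among pairs of a location and a region.

Every element of $\rho$ is the duration of such a segment, since all edges fired within $\rho$ can be moved to any one instant of $\rho$. Hence the duration set is the union, over all walks from $\ell_0$ to $\ell_f$, of the sums of their labels.

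**From walks to schemes.** Given a walk, mark one occurrence of each arc it uses. Delete cycles containing no marked occurrence until none is left. The remaining walk $\pi$ has polynomial length and uses the same arcs.

The deleted arcs form a circulation. Repeatedly subtracting a simple cycle with the largest possible multiplicity removes at least one arc each time. So the circulation is a positive integer combination of polynomially many simple cycles. Discard those whose labels are all $\{0\}$. Conversely, any number of copies of cycles made of arcs of $\pi$ can be inserted into $\pi$.

The algorithm guesses such a walk $\pi$ and such a list of cycles. Its *base* is $\pi$ with one copy of each listed cycle inserted. Let $L_0,U_0$ be the sums of the left and right endpoints of the labels along the base. Define $L_i,U_i$ likewise for the $i$th cycle, so that $U_i\ge1$. For $k_i\in\mathbb N$ further copies of each cycle, put
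$$L(k)=L_0+\sum_ik_iL_i,\qquad U(k)=U_0+\sum_ik_iU_i.$$
If some $U_i$ is infinite, then so is $U_0$, and we set $U(k)=\infty$. The durations obtained form the point $L(k)$ if all labels of $\pi$ are points, and the open interval $(L(k),U(k))$ otherwise.

Make this guess for both automata, using primes for the second. Let $\delta=0$ if all labels on both sides are points, and $\delta=1$ otherwise. Since finite endpoints are integers, the two sets meet iff
$$L(k)+\delta\le U'(k')\quad\text{and}\quad L'(k')+\delta\le U(k).\tag{4}$$
It remains to express the solvability of (4) in $k,k'$ by a clause. Put
$$l=L_0'-U_0+\delta,\qquad u=U_0'-L_0-\delta.$$

**Both sides have cycles.** Then both sides have unbounded durations. Suppose that one side, say the first, has $U_0=\infty$ or a cycle with $L_i<U_i$. That side contains all large reals, so we output $\Phi$.

Otherwise, every cycle has a fixed positive duration. The numbers $\sum k_iL_i-\sum k_j'L_j'$ form a submonoid of $\mathbb Z$ with elements of both signs. They therefore form the group generated by the cycle durations. Condition (4) says that this group meets $[l,u]$, which is a group clause.

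**One side has no cycle.** By symmetry, let it be the primed side.

If $U_0=\infty$, solvability of (4) means $L_0+\delta\le U_0'$. If $U_0<\infty=U_0'$, it is automatic when there is a cycle, and means $l\le0$ otherwise. These conditions are linear.

In the remaining case all endpoints are finite, and (4) reads
$$\sum_ik_iL_i\le u,\qquad l\le\sum_ik_iU_i.$$
If every cycle has $L_i=U_i$, this is a monoid clause. Otherwise the base contains an arc with an open label at least twice, so $U_0-L_0\ge2$ and $l\le u$. The two inequalities then say that $[l,u]$ and $[\sum k_iL_i,\sum k_iU_i]$ share an integer. The integers of the latter interval are exactly the sums with $k_i$ integer summands from each $[L_i,U_i]$. So we again obtain a monoid clause. ∎

### B.5 Proof of Theorem 2 and Corollary 2

The following lemma is an instance of the base-$t$ method [CLS12, BGW17].

**Lemma 2.** *Let $\varphi(s,y_1,\dots,y_n)$ be a formula of $\mathrm{PrA}[s]$ and let $\kappa\in\mathbb N$. The set of its solutions with $s\ge0$ and all $|y_i|\le\kappa(s+1)$ is effectively Presburger-definable.*

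*Proof.* Eliminate quantifiers by Fact 3. Treat separately the finitely many values of $s$ at which a nonzero divisor polynomial vanishes. For each of them, $\varphi$ is already a Presburger formula.

For the other values, name each quotient by an existential variable. These variables are bounded by computable polynomials in $s$. Write each with a fixed number of signed digits in base $\sigma=s+2$.

Every inequality now has the form $\sum_jf_j\sigma^j\ge0$, where the $f_j$ are terms in variables bounded by a constant multiple of $\sigma$. It is equivalent to
$$\lfloor f_0/\sigma\rfloor+\sum_{j\ge1}f_j\sigma^{j-1}\ge0.$$
The floor takes boundedly many values, and each value is specified by two linear inequalities. Splitting into these cases lowers the degree in $\sigma$. Induction on the degree finishes the proof. ∎

*Proof of Theorem 2.* By Proposition 4, we must decide the satisfiability of a Boolean combination of clauses.

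Split $\mathbb N^2$ according to the truth values of the inequalities in their linear parts. By Fact 2, it suffices to treat one family $v=w_0+sw_1+tw_2$, with $s,t\in\mathbb N$, on which these truth values are constant. Replace the clauses whose linear part is false by *false*. In the others, the terms $a_i$ and $b_i-a_i$ are nonnegative on $\mathbb N^2$, so their coefficients are nonnegative.

By symmetry, assume $s\le t$. Choose $\kappa$ such that all endpoints satisfy $|l|,|u|\le\kappa(t+1)$.

**Monoid clauses.** Such a clause asks for integers $z_i\in[0,\kappa(t+1)]$ whose sum lies in $[l,u]$ and which satisfy
$$\exists k_i\ge0:\quad k_ia_i\le z_i\le k_ib_i.$$
If $b_i$ does not involve $t$, neither does $a_i$, and this is a formula of $\mathrm{PrA}[s]$. If $b_i$ involves $t$, its value is either $0$ or at least $(t+1)/2$. We may then require $k_i\le2\kappa$, which gives a finite disjunction of linear conditions. So monoid clauses are definable in $\mathrm{PrA}[s]$.

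**Group clauses.** Consider the $\mathbb Z$-module of terms spanned by the $a_i$.

Suppose first that each of its nonzero elements involves $t$. Taking the coefficient of $t$ then embeds it in $\mathbb Z$. So it has a single generator $a$, which we may take with nonnegative coefficients. As $G=a\mathbb N\cup-a\mathbb N$, the clause is a disjunction of two monoid clauses.

Otherwise, the module contains a nonzero term $f(s)$, computable by elimination. We first treat the values of $s$ at which none of the chosen terms $f$ vanishes. Put
$$F=|f(s)|,\qquad r_i=a_i\bmod F,\qquad l'=l\bmod F,\qquad w=\max(0,\min(u-l+1,F)).$$
These numbers are $O(s+1)$ and are definable from $t$ in $\mathrm{PrA}[s]$. Let
$$g=\gcd(F,r_1,\dots,r_n),\qquad e=(-l')\bmod g.$$
Then $G=g\mathbb Z$, and the clause holds iff $e<w$.

Both $g$ and $e$ are existentially definable with divisibility. Indeed, $g$ is the positive common divisor of $F,r_1,\dots,r_n$ that is a sum of multiples of these numbers. The number $e$ is specified by $0\le e<g$ and $g\mid l'+e$. Since $g$ and $e$ are unique, both the clause and its negation are existentially definable from $F,r_i,l',w$.

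**Conclusion.** Form the tuple consisting of $s$, a truth bit for each monoid clause, and the numbers $F,r_i,l',w$ of each remaining group clause. By Lemma 2, the tuples arising from some $t\ge s$ form a computable Presburger set. Such a set has an existential definition. Satisfiability of the Boolean combination is thus an existential sentence with divisibility, and Fact 4 decides it.

Finitely many values of $s$ were excluded. Fix each of them in turn, and repeat the argument with $t$ in the role of $s$ and a dummy second variable. We can now take $f=a_1\ge1$ in every group clause, so no value is excluded. ∎

*Proof of Corollary 2.* The first statement is a special case of Theorem 2.

For the second, Appendix B.4 shows that duration sets are unions of integer points and open intervals with integer or infinite endpoints. Two such sets are equal iff, for every $n\in\mathbb N$, they agree on whether they meet $\{n\}$ and on whether they meet $(n,n+1)$.

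Regard $n$ as a second parameter. Each of the four statements involved is the ∃-ET-opacity of a one-clock PTA. Its public part is $\mathcal A^{priv}$ or $\mathcal A^{pub}$, and a new private branch has guard $x=n$ or $n<x<n+1$. Theorem 2 applies. ∎

### B.6 Proof of Lemma 1

Write $a_i(t)=\sum_{j=0}^sa_{ij}t_j$ and $c(t)=\sum_{j=0}^sc_jt_j$, with $t_0=1$. Let $H\ge1$ bound the absolute values of all coefficients. *Small* means of polynomial bit size.

**The case $\mathbb K=\mathbb N$.** Fix a solution $(t,k)$. Delete the variables $t_j$ that are zero in it, and then the terms $a_i$ that have become identically zero. Equation (2) reads
$$\sum_{j=0}^st_je_j(k)=0,\qquad\text{where } e_j(k)=\sum_ia_{ij}k_i-c_j\ge-H.$$
It suffices to find a solution with small $k$, since Fact 2 then gives a small $t$.

If $e_j(k)\ge0$ for all $j\ge1$, then $e_j(k)\le H$ for all $j\ge0$. Hence every $k_i$ is at most $2H$.

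Otherwise, say $e_1(k)=-e$ with $1\le e\le H$. Every $k_i$ with $a_{i1}>0$ is at most $H$. Put $\Theta=sH^2$, and suppose that some $k_i$ exceeds $\Theta$, as otherwise we are done.

Replace each $k_i>\Theta$ by the integer of $(\Theta,\Theta+e]$ congruent to it modulo $e$, and call the result $k'$. For $j\ge2$, let $t'_j\in[1,e]$ be congruent to $t_j$ modulo $e$. Then $e_1(k')=-e$, and
$$T=e_0(k')+\sum_{j\ge2}t'_je_j(k')$$
is divisible by $e$. The coefficients $c_j$ contribute at least $-\Theta$ to $T$. A replaced $k_i$ contributes more than $\Theta$, and all other contributions are nonnegative. So $T>0$, and $t_1'=T/e$ completes a small solution.

**The case $\mathbb K=\mathbb Z$.** Let $g(t)=\gcd(a_1(t),\dots,a_n(t))$. It suffices to find a small $t\in\mathbb N^s$ with $g(t)\mid c(t)$, since Euclid's algorithm then gives a small $k$. There are three cases.

*The terms $a_i$ span a module of rank at most one.* This module has a generator $a$ with nonnegative coefficients. Apply the case $\mathbb K=\mathbb N$ to $ka=c$ or to $ka=-c$.

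*The terms have rank at least two, but their linear parts have rank one.* Then some $a_{i'j}a_i-a_{ij}a_{i'}$ is a small nonzero constant $K$. As $g(t)$ always divides $K$, the condition $g(t)\mid c(t)$ depends only on $t$ modulo $K$.

*The linear parts have rank at least two.* We argue prime by prime, in the spirit of [Lip78, DHMP24]. After renumbering,
$$\Delta=a_{11}a_{22}-a_{12}a_{21}\ne0.$$
Choose a nonzero integer vector $h=(h_1,h_2,0,\dots,0)$ with $|h_j|\le H$ and $c_1h_1+c_2h_2=0$. Adding $h$ to $t$ leaves $c$ unchanged, and changes $a_1$ or $a_2$ by a nonzero constant $\eta$. Put $K=|\Delta\eta|$.

For a prime $\pi\mid K$, let $\nu_\pi$ be the $\pi$-adic valuation. Call $t\in\mathbb Z^s$ *$\pi$-good* if
$$\nu_\pi(g(t))\le\min\big(\nu_\pi(K),\nu_\pi(c(t))\big).$$
This depends only on $t$ modulo $\pi^{\nu_\pi(K)+1}$, which divides $K^2$.

Let $t^*$ be a solution. If $t^*$ is not $\pi$-good, then $\pi^{\nu_\pi(K)+1}$ divides $c(t^*)$ and all the $a_i(t^*)$. In that case $t^*+h$ is $\pi$-good, because $\eta$ divides $K$. By the Chinese remainder theorem, some $t^\circ\in[0,K^2)^s$ is $\pi$-good for all $\pi\mid K$.

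Let $t=t^\circ+K^2(\xi,\zeta,0,\dots,0)$. Then $g(t)$ divides both
$$X=a_{22}a_1(t)-a_{12}a_2(t)=\Delta K^2\xi+A,\qquad Y=a_{11}a_2(t)-a_{21}a_1(t)=\Delta K^2\zeta+A',$$
where $A,A'$ are small and independent of $\xi,\zeta$.

Choose $\xi\in\{0,1\}$ with $X\ne0$. Let $X'$ be the product of the primes that divide $X$ but not $K$. Choose $\zeta\in[0,X')$ with $Y\equiv1\pmod{X'}$. Every prime factor of $g(t)$ now divides $K$, and $t$ is good for each such prime. Hence $g(t)\mid c(t)$, and $t$ is small. ∎

### B.7 Proof of Theorem 3

**Membership.** Guess a clause by Proposition 4. Add a variable $z\in\mathbb N$ with $l+z\le u$. The clause asks that $l+z\in G$.

In a monoid clause, also add two variables $y_i,y_i'\in[a_i,b_i]$ for each $i$, and use them as generators in place of the interval. This preserves satisfiability. Indeed, a nonempty sum of integers from an interval can be rewritten using only the floor and the ceiling of their mean.

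In both kinds of clause, we obtain a system of linear inequalities in a vector $w$ of natural numbers, together with one equation
$$\sum_ik_i\alpha_i(w)=c(w),$$
where $k$ ranges over $\mathbb N^n$ or $\mathbb Z^n$. The terms $\alpha_i$ are nonnegative on the solutions of the linear system.

Suppose that there is a solution. By Fact 2, its vector $w$ lies in a family $w_0+\sum_jt_jw_j$, with $t_j\in\mathbb N$, of solutions of the linear system, where the $w_j$ are small. After substitution, the $\alpha_i$ are nonnegative for all $t$, so their coefficients are nonnegative. Lemma 1 gives a small solution $(w,k)$, which can be guessed and checked in polynomial time.

**Rational valuations.** Add an integer parameter $p_0$, and replace the constant coefficient $\gamma$ of each term by $\gamma p_0$. Enforce $p_0\ge1$ by a new initial edge with guard $x=0\wedge x<p_0$. The runs of the new PTA under $(p_0,p_1,\dots,p_M)$ are those of the original under $(p_1/p_0,\dots,p_M/p_0)$, with time scaled by $p_0$. This reduces the rational problem to the integer one.

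**Hardness.** We use the usual encoding of Subset Sum by delays (compare [LMS04]). Given $c_1,\dots,c_n$ and a target $T$, let the public runs follow a chain of $n$ steps. Step $i$ offers two resetting edges, with guards $x=0$ and $x=c_i$. Let a private branch have duration exactly $T$. This automaton has no parameter, and it is ∃-ET-opaque iff some subset of the $c_i$ sums to $T$. ∎
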